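\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\code}{code}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}

\begin{document}

\title{Distributed binary identification under unknown tampering:\\ a recursive algorithm and a computational barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A network of $n$ binary sensors observes a common parameter, and each node's bits are flipped with unknown constant probabilities. No pilot bits or probing inputs are available. For bounded adapted regressors, a known analytic noise law with positive density, and flip channels bounded away from the uninformative ones, we give a diffusion recursion that predicts the bits with accumulated regret $O(\log^2t)$, without excitation. Its state determines the parameter under a cooperative non-persistent condition. With $s$ attacked nodes, extracting the estimate takes a search with exponent $O(s)$. We prove that this search is essentially unavoidable in the worst case, for every efficiently computable $C^3$ noise law whose density is positive and nonconstant on the working interval. There are networks in which $O(\log n)$ bits per node determine the parameter to any fixed accuracy even if all nodes are attacked, and yet beating the trivial guess in the maximum norm is NP-hard under randomized reductions. Under the randomized exponential time hypothesis, the exponent cannot be reduced to $O(s^{1-\xi})$ for any $\xi>0$, even on networks that are identifiable under attacks on all nodes.
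\end{abstract}

\section{Introduction}

Cooperation allows a sensor network to identify a parameter that none of its nodes can identify alone. For linear measurements, diffusion least squares converges under a cooperative form of the Lai--Wei excitation condition \cite{LW,XZG}. A projected recursion for binary measurements was developed in \cite{WZZ}. Guo and Zhang \cite{GZ} added tampering, in which node $i$ has its bits flipped with probabilities $(p_i,q_i)$. They obtained logarithmic regret and parameter convergence when these probabilities are \emph{known}. They left open how to estimate the parameter together with unknown flip probabilities, and how many attacked nodes can be tolerated.

Earlier work bears on these problems in two ways. One line concerns \emph{unknown flips}. The single-sensor recursion of \cite{GPX} learns them from known bits inserted into the channel, which requires that inserted bits suffer the same attack as measured ones. Without insertion, one can fit the flips and the parameter jointly, as in the misclassification model of \cite{HAS}. Joint estimation in attacked sensor networks is studied in \cite{ZBLC}, where the quantizer is modified to make the Fisher information nonsingular. The joint fitting problem is not convex.

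The other line concerns \emph{computation}. Under arbitrary sensor corruption, fewer than half of the sensors can be corrected \cite{FTD}, and state reconstruction is NP-hard \cite{MMST}. A constant flip channel is a much weaker attack. It has only two degrees of freedom, and a network may remain identifiable when every node is attacked. One may hope that this much redundancy makes estimation easy. Hardness of a particular estimator would not rule this out. For example, \cite{GWX} proves that the maximum-score estimator for binary systems is NP-hard, and then nearly matches its rate by a recursion under i.i.d.\ inputs.

We therefore ask: \emph{which guarantees survive when the flips are unknown, and how many attacked nodes can an efficient estimator tolerate?} The paper makes two contributions.
\begin{enumerate}
\item We give a distributed recursion that uses neither the flip probabilities nor pilot bits. Assume analytic noise with positive density, bounded regressors, and a lower bound on $|1-p_i-q_i|$. The regret is then $O(\log^2t)$, also under feedback (Theorem~\ref{th:regret}). The estimates converge when the information separating different parameters grows faster than $\log^2t$ (Theorem~\ref{th:par}). For deterministic regressors, divergence of this information is necessary. The recursion uses matrices of order $O(d+\log t)$ for a parameter in $\mathbb R^d$.
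\item We determine the worst-case time exponent for tolerating $s$ attacked nodes, up to a factor $s^{o(1)}$, under the randomized exponential time hypothesis (Theorem~\ref{th:hard}). Polynomial time suffices for every fixed $s$ and for no growing $s$. When all nodes may be attacked, estimation is NP-hard even with a constant identifiability margin. The lower bounds apply to all estimators and to arbitrarily small fixed flip levels. They hold for every efficiently computable $C^3$ noise law with positive nonconstant density, on networks where \emph{every} parameter is stably identifiable under attacks on \emph{all} nodes.
\end{enumerate}

Our predictor combines the root-finding step of defensive forecasting \cite{VTS}, the potential of the second-order perceptron \cite{CCG}, and the inverse-link argument of the Isotron \cite{KS}. Information matrices are diffused as in \cite{XZG,GZ}. The lower bounds use random isolation \cite{VV} and the hardness of gap constraint satisfaction \cite{GLRSW,BKM}. Their new ingredient is a group of eight sensors that measures three variables stably under all admissible flips, except that it confuses exactly two points.

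Section 2 gives the model and the algorithm. Section 3 proves the main results. Section 4 works out an example, and Section 5 concludes.

\subsection{Preliminaries}

{\bf Notation.} We write $[n]=\{1,\dots,n\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The symbol $\col$ stacks vectors, and $\preceq$ is the positive semidefinite order. The letter $c$ denotes positive constants that may change from line to line.

{\bf Communication graph.} The weight matrix $A=[a_{ij}]$ is symmetric and stochastic. For $i\ne j$, we have $a_{ij}>0$ exactly when $i$ and $j$ are neighbors. Let $D$ be the larger of $1$ and the diameter of the graph.

\section{Model Formulation}

\subsection{Model Description Under Unknown Tampering}

At time $k\ge0$, node $i\in[n]$ has an observable regressor $\varphi_{k,i}\in\mathbb R^d$, and
\[
y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad s^0_{k+1,i}=I\{y_{k+1,i}\le C\}.
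\]
The node receives a bit $s_{k+1,i}$. It is obtained from $s^0_{k+1,i}$ by changing $1$ to $0$ with probability $p_i$, and $0$ to $1$ with probability $q_i$. The pair $v_i=(p_i,q_i)$ is constant and unknown. Node $i$ is \emph{attacked} if $v_i\ne(0,0)$. Messages between nodes are not tampered with.

Let $F$ be the noise distribution function. For $v=(p,q)$ put
\[
G(y)=F(C-y),\qquad u_v(y)=q+(1-p-q)G(y).
\]
Write $\vartheta=(\theta,v_1,\dots,v_n)$, and let $\{\mathcal F_k\}$ be a filtration to which the bits are adapted. Then
\begin{equation}\label{eq:mean}
\Pr\{s_{k+1,i}=1\mid\mathcal F_k\}=m_{k,i}(\vartheta):=u_{v_i}(\varphi_{k,i}^\top\theta).
\end{equation}

\subsection{Assumptions}

{\bf Assumption 1 (Parameters).} The parameter $\theta$ lies in a known compact convex set $\Omega$, on which $\|\cdot\|\le L$. For a known $\delta_0\in(0,1)$, every $v_i$ lies in
\[
\cP=\{(p,q)\in[0,1]^2:\ |1-p-q|\ge\delta_0\}.
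\]
We denote by $\Theta_s$ the set of $\vartheta\in\Omega\times\cP^n$ with at most $s$ attacked nodes.

\noindent{\bf Assumption 2 (Regressors).} Each $\varphi_{k,i}$ is $\mathcal F_k$-measurable and $\|\varphi_{k,i}\|\le M$. For a known $B$, we have $|\varphi_{k,i}^\top\theta'|\le B$ for all $\theta'\in\Omega$. One can always take $B=LM$.

\noindent{\bf Assumption 3 (Noises).} Given $\mathcal F_k$, the bits $s_{k+1,i}$, $i\in[n]$, are independent and satisfy \eqref{eq:mean}. The function $G$ is known, and it is real analytic with $G'<0$ near $[-B,B]$.

\noindent{\bf Assumption 4 (Graph).} The graph is connected and $a_{ii}>0$ for all $i$.

\begin{remark}
Gaussian and logistic noises satisfy Assumption 3. By Assumption 4, $\underline a:=\min_{i,j}(A^D)_{ij}>0$. Since $A$ is stochastic, $(A^l)_{ij}\ge\underline a$ for all $l\ge D$.
\end{remark}

\subsection{Identifiability Analysis}

The cooperative excitation against unknown flips is measured by
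\[
\Lambda_t(\vartheta,\vartheta')=\sum_{i=1}^n\sum_{k=0}^{t-1}\big(m_{k,i}(\vartheta)-m_{k,i}(\vartheta')\big)^2 .
\]
Suppose the regressors are deterministic. The bits are then independent, with means bounded away from $0$ and $1$. By Kakutani's theorem \cite{Kak}, their laws under $\vartheta$ and $\vartheta'$ are mutually absolutely continuous if $\Lambda_\infty(\vartheta,\vartheta')<\infty$. An estimator consistent on $\Theta_s$ can therefore exist only if
\begin{equation}\label{eq:nec}
\Lambda_t(\vartheta,\vartheta')\to\infty\qquad\text{for all }\vartheta,\vartheta'\in\Theta_s\text{ with }\theta\ne\theta'.
\end{equation}

If $G$ is affine and $\Omega$ has interior points, \eqref{eq:nec} fails for $s=n$. Indeed, take $\theta\ne0$ and all $v_i$ in the interiors of their sets. Multiply $\theta$ by a number close to $1$, divide every $1-p_i-q_i$ by that number, and adjust $q_i$. No mean changes. Curvature of $G$ is thus needed to tolerate attacks on all nodes.

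\subsection{Distributed Recursive Algorithm with Unknown Tampering}

Equation \eqref{eq:mean} can be written as $\varphi_{k,i}^\top\theta-u_{v_i}^{-1}(m_{k,i})=0$. This is linear in $\theta$ and in the function $u_{v_i}^{-1}$, which we expand in a fixed basis. For an integer $J$ and $m\in[0,1]$, let
\[
h_l(m)=\max\{0,1-|Jm-l|\},\qquad \psi_{l,r}(m)=h_l(m)\Big(\frac{Jm-l}{2}\Big)^r,
\]
where $0\le l\le J$ and $r\ge0$. Note that $\sum_lh_l=1$ and $|\psi_{l,r}|\le2^{-r}h_l$. Let $\sigma_v$ be the sign of $u_v'$.

\begin{lemma}[Inverse channel]\label{le:inv}
There are $J$ and $c_0,c_1,c_2>0$, depending only on $G,B,\delta_0$, with the following property. For each $v\in\cP$ there is $g_v=\sum_{l,r}\beta_{l,r}(v)\psi_{l,r}$ with $|\beta_{l,r}(v)|\le c_02^{-r}$ such that, for $|y|\le B$ and $m\in[0,1]$,
\begin{equation}\label{eq:inv}
\sigma_v\big(y-g_v(m)\big)\ \text{ lies between }\ c_1\big(u_v(y)-m\big)\ \text{ and }\ c_2\big(u_v(y)-m\big).
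\end{equation}
\end{lemma}

\begin{proof}
Choose $b>0$ so that $G$ is analytic with $G'<0$ near $[-B-2b,B+2b]$. On this interval $a_-\le|u_v'|\le a_+$, with $a_\pm>0$ independent of $v$. Put $I_v=u_v([-B-b,B+b])$. We have $u_v^{-1}(m)=G^{-1}((m-q)/(1-p-q))$. By Cauchy's estimates, there are $\rho>0$ and $c_0\ge B+b$, independent of $v$, such that the $r$th Taylor coefficient of $u_v^{-1}$ at each point of $I_v$ has modulus at most $c_0\rho^{-r}$. Take $1/J\le\min\{\rho/4,a_-b/2\}$.

If $l/J\in I_v$, let $g_{v,l}=u_v^{-1}$. Otherwise, let $g_{v,l}$ be constant, equal to the value of $u_v^{-1}$ at the endpoint of $I_v$ nearest to $l/J$. Set $g_v=\sum_lh_lg_{v,l}$. Expanding $g_{v,l}$ at $l/J$ gives the coefficient bound.

Property \eqref{eq:inv} is preserved by convex combinations, so it suffices to check it for $g_{v,l}$ where $h_l>0$. In the first case it follows from the mean value theorem. In the second case $|u_v(y)-m|\in[a_-b/2,1]$ and $|y-g_{v,l}|\in[b,2B+b]$, and the signs agree as required.
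\end{proof}

Let $\psi^{(k)}(m)$ be the vector $(\psi_{l,r}(m))$ with all entries $r>\lceil\log_2(k+1)\rceil$ set to zero. Define
\[
z_{k,i}(m)=\col\{\varphi_{k,i},-\psi^{(k)}(m)\},\qquad \mathbf w(\theta,v)=\col\{\theta,\beta(v)\}.
\]
Summing the omitted terms gives
\begin{equation}\label{eq:trunc}
\big|\mathbf w(\theta',v)^\top z_{k,i}(m)-\big(\varphi_{k,i}^\top\theta'-g_v(m)\big)\big|\le c_0(k+1)^{-2}.
\end{equation}
Only $O(d+\log(k+2))$ coordinates are active at time $k$, and only these are stored.

\medskip
\noindent{\bf Algorithm 1.} Start from $P_{0,i}=I$, $S_{0,i}=0$ and $Q^{(j)}_{0,i}=0$ for $i,j\in[n]$. At each time $k$, node $i$ performs three steps.
\begin{enumerate}
\item {\bf Prediction.} Let $\zeta(m)=z_{k,i}(m)^\top P_{k,i}S_{k,i}$. If $\zeta(0)\le0$, set $\hat m_{k,i}=0$. Otherwise, if $\zeta(1)\ge0$, set $\hat m_{k,i}=1$. Otherwise, find by bisection $\hat m_{k,i}\in[0,1]$ with $|\zeta(\hat m_{k,i})|\le(k+1)^{-2}$. Put $z_{k,i}=z_{k,i}(\hat m_{k,i})$.
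\item {\bf Adaptation.}
\[
P_{k+1,i}^{-1}=P_{k,i}^{-1}+z_{k,i}z_{k,i}^\top,\qquad S_{k+1,i}=S_{k,i}+(s_{k+1,i}-\hat m_{k,i})z_{k,i}.
\]
\item {\bf Combination.} For $j\in[n]$,
\[
Q^{(j)}_{k+1,i}=\sum_{l}a_{il}Q^{(j)}_{k,l}+a_{ij}z_{k,j}z_{k,j}^\top .
\]
\end{enumerate}

An estimate is decoded from this state whenever it is wanted. At node $i$ and time $t$, let
\[
\cJ_j(\theta',v)=\mathbf w(\theta',v)^\top Q^{(j)}_{t,i}\mathbf w(\theta',v),\qquad \cJ(\vartheta')=\sum_j\cJ_j(\theta',v_j').
\]
These functions are convex quadratics in $\theta'$. Let $\cP_t\subset\cP$ be a set of $O(t)$ points that contains $(0,0)$ and is $t^{-1/2}$-dense in the maximum norm. Minimization over $\Omega$ is needed only up to an additive error $1$.

\emph{Decoder I (at most $s$ attacked nodes).} For every vector in $\cP_t^n$ with at most $s$ attacked nodes, minimize $\cJ$ over $\theta'\in\Omega$. Return the candidate with the smallest $\cJ$. This takes at most $(cnt)^s$ convex programs.

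\emph{Decoder II (groups of $\kappa$ nodes).} For every set $\mathcal S$ of $\kappa$ nodes and every $(v_j')_{j\in\mathcal S}\in\cP_t^\kappa$, minimize $\sum_{j\in\mathcal S}\cJ_j$ over $\theta'\in\Omega$. With this $\theta'$ fixed, minimize each $\cJ_j$, $j\in[n]$, over $\cP_t$. Return the candidate with the smallest $\cJ$. This takes at most $(cnt)^\kappa$ convex programs, each followed by $O(nt)$ evaluations.

\section{Main Results}

\subsection{Regret and Parameter Convergence}

In this subsection $c$ depends only on $G,B,\delta_0$. For $\alpha\in(0,1)$ and $t\ge2$, put
\[
E_t=(d+\log t)\log\big((M+2)t\big)+L^2+\log(n/\alpha).
\]

\begin{theorem}[Accumulated regret]\label{th:regret}
Under Assumptions 1--3, with probability at least $1-\alpha$,
\[
\sum_{k=0}^{t-1}\big(\hat m_{k,i}-m_{k,i}(\vartheta)\big)^2\le cE_t\qquad\text{for all }i\in[n],\ t\ge2 .
\]
In particular, the accumulated regret is $O(\log^2t)$ almost surely.
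\end{theorem}

\begin{proof}
Fix a node and drop its index. Put $e_k=s_{k+1}-\hat m_k$ and $V_k=S_k^\top P_kS_k$. In each case of the prediction step, $e_kz_k^\top P_kS_k\le(k+1)^{-2}$. Also $P_{k+1}\preceq P_k$ and $P_{k+1}z_k=P_kz_k/(1+z_k^\top P_kz_k)$. Expanding the square gives
\[
V_{k+1}\le V_k+\frac2{(k+1)^2}+\frac{z_k^\top P_kz_k}{1+z_k^\top P_kz_k}
\le V_k+\frac2{(k+1)^2}+\log\frac{\det P_{k+1}^{-1}}{\det P_k^{-1}} .
\]
Since $\|z_k\|^2\le M^2+2$, we obtain $V_t\le4+\log\det P_t^{-1}\le cE_t$.

Let $R_t$ be the sum in the theorem. Put $\varepsilon_k=s_{k+1}-m_k(\vartheta)$ and $b_k=\sigma_v(\varphi_k^\top\theta-g_v(\hat m_k))$. By \eqref{eq:inv},
\[
\sum_{k<t}e_kb_k\ge c_1R_t+\sum_{k<t}\varepsilon_kb_k,\qquad \sum_{k<t}b_k^2\le c_2^2R_t .
\]
The variable $b_k$ is $\mathcal F_k$-measurable. By Hoeffding's lemma, $\exp(-\lambda\sum_{k<t}\varepsilon_kb_k-\lambda^2\sum_{k<t}b_k^2/8)$ is a supermartingale. Take $\lambda=4c_1/c_2^2$ and apply the maximal inequality. With probability at least $1-\alpha/n$,
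\[
\sum_{k<t}e_kb_k\ge \tfrac12c_1R_t-c\log(n/\alpha)\qquad\text{for all }t.
\]
On the other hand, with $\mathbf w=\mathbf w(\theta,v)$, the bound \eqref{eq:trunc} and the Cauchy--Schwarz inequality give
\[
\sum_{k<t}e_kb_k\le|\mathbf w^\top S_t|+c\le\big(V_t\,\mathbf w^\top P_t^{-1}\mathbf w\big)^{1/2}+c\le c\big(E_t(E_t+R_t)\big)^{1/2}.
\]
The last two displays imply $R_t\le cE_t$. A union bound over the nodes proves the first claim. The second follows because $\alpha$ is arbitrary.
\end{proof}

Let $R^{(j)}_{t,i}$ be the upper left $d\times d$ block of $Q^{(j)}_{t,i}$. It is a weighted Gram matrix of the regressors of node $j$.

\begin{theorem}[Parameter convergence]\label{th:par}
Let Assumptions 1--4 hold. On the event of Theorem~\ref{th:regret}, the following hold for all $i$ and $t>D$.
\begin{enumerate}
\item[(a)] If $\vartheta\in\Theta_s$, where $0\le s\le n$, the output of Decoder I satisfies
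$\underline a\,\Lambda_{t-D}(\vartheta,\hat\vartheta_{t,i})\le cnE_t$.
\item[(b)] Suppose $\sum_{j\in[n]}R^{(j)}_{t,i}\preceq\Gamma\sum_{j\in\mathcal S}R^{(j)}_{t,i}$ for some $\Gamma\ge1$ and some set $\mathcal S$ of $\kappa$ nodes. Then, for any number of attacked nodes, the output of Decoder II satisfies
$\underline a\,\Lambda_{t-D}(\vartheta,\hat\vartheta_{t,i})\le c\Gamma nE_t$.
\end{enumerate}
In case (a), $\hat\theta_{t,i}\to\theta$ almost surely on the event that, for every $r>0$,
\begin{equation}\label{eq:exc}
\frac{1}{\log^2t}\inf\{\Lambda_t(\vartheta,\vartheta'):\vartheta'\in\Theta_s,\ \|\theta'-\theta\|\ge r\}\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
The combination step gives $Q^{(j)}_{t,i}=\sum_{k<t}(A^{t-k})_{ij}z_{k,j}z_{k,j}^\top$. Let $X(\vartheta')$ be the vector with entries $(A^{t-k})_{ij}^{1/2}\,(m_{k,j}(\vartheta')-\hat m_{k,j})$, for $k<t$ and $j\in[n]$. For each $k$ the weights sum to one. Hence \eqref{eq:inv} and \eqref{eq:trunc} give
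\begin{equation}\label{eq:sand}
c_1\|X(\vartheta')\|-2c_0\le\cJ(\vartheta')^{1/2}\le c_2\|X(\vartheta')\|+2c_0 .
\end{equation}
By Theorem~\ref{th:regret}, $\|X(\vartheta)\|^2\le cnE_t$. Consequently,
\begin{equation}\label{eq:LJ}
\underline a\,\Lambda_{t-D}(\vartheta,\vartheta')\le\|X(\vartheta')-X(\vartheta)\|^2\le c\cJ(\vartheta')+cnE_t .
\end{equation}
Round each $v_j$ to a nearest $v_j^\circ\in\cP_t$. This changes every mean by at most $t^{-1/2}$, so it changes $X$ by at most $1$ in norm. By \eqref{eq:sand}, $\cJ(\theta,v^\circ)\le cnE_t$. Decoder I examines $v^\circ$, so (a) follows from \eqref{eq:LJ}. The last assertion follows from (a).

For (b), let $\theta'$ be the point that Decoder II computes from $\mathcal S$ and $(v_j^\circ)_{j\in\mathcal S}$. Then
\[
\sum_{j\in\mathcal S}(\theta'-\theta)^\top R^{(j)}_{t,i}(\theta'-\theta)\le2\sum_{j\in\mathcal S}\big(\cJ_j(\theta',v_j^\circ)+\cJ_j(\theta,v_j^\circ)\big)\le cnE_t .
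\]
The corresponding sum over all $j$ is at most $c\Gamma nE_t$. Thus $\cJ(\theta',v^\circ)\le2\cJ(\theta,v^\circ)+c\Gamma nE_t$. The output has no larger $\cJ$, and \eqref{eq:LJ} applies.
\end{proof}

\begin{remark}
Let $\lambda_t=\inf\Lambda_t(\vartheta,\vartheta')/\|\theta'-\theta\|^2$, taken over $\vartheta'\in\Theta_s$ with $\theta'\ne\theta$. Part (a) gives $\|\hat\theta_{t,i}-\theta\|^2=O(\log^2t/\lambda_{t-D})$. This has the form of the known-flip bound in \cite{GZ}, with $\log^2t$ in place of the logarithm of the regressor energy. In part (b), $\Gamma$ stays bounded if some $\kappa$ nodes are jointly persistently exciting in the usual sense.
\end{remark}

\subsection{The Number of Attacked Nodes That Can Be Tolerated Efficiently}

Both decoders are expensive when many nodes are attacked and many nodes are needed for excitation. We now show that no estimator avoids this, even under the following strong form of identifiability.

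\begin{definition}[Resilient network]
Fix $G,B,\delta_0$, and let $1/\gamma$ be a positive integer. Suppose $\Omega$ is a rational box in $[0,2]^d$, and the regressors are deterministic, have period three, have entries in $[-B,B]$, and satisfy Assumption 2. The network is \emph{$\gamma$-resilient} if
\begin{equation}\label{eq:res}
\max_{k,i}|m_{k,i}(\vartheta)-m_{k,i}(\vartheta')|\ge\gamma\|\theta-\theta'\|_\infty\qquad\text{for all }\vartheta,\vartheta'\in\Theta_n .
\end{equation}
Its \emph{size} $U$ is $n+d+1/\gamma$ plus the description length of $\Omega$.
\end{definition}

An \emph{estimator} is a randomized Turing machine that is given $\Omega,\gamma,s$. It reads digits of the regressors and bits of any node at unit cost. It \emph{succeeds} if $\|\hat\theta-\theta\|_\infty<1/2$ with probability at least $2/3$. Lower bounds for these centralized estimators also bound the total work of distributed ones.

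The \emph{randomized exponential time hypothesis} (rETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

\begin{theorem}[Computational threshold]\label{th:hard}
In Assumption 3, replace analyticity by $C^3$ smoothness. Suppose that $G$ is not affine on $[-B,B]$, and that it can be evaluated at rational points in time polynomial in the input length and the number of digits requested. Fix $\eta>0$.
\begin{enumerate}
\item[(a)] For $1\le s\le n$, some estimator succeeds on every $\gamma$-resilient network and every $\vartheta\in\Theta_s$. It reads $O(\gamma^{-2}\log 2n)$ bits per node and runs in time $U^{O(s)}$.
\item[(b)] There is a constant $\gamma_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no estimator running in time $U^{O(1)}$ succeeds on all $\gamma_0$-resilient networks and all $\vartheta\in\Theta_n$ with $p_i,q_i\le\eta$.
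\item[(c)] Assume rETH. Let $\xi\in(0,1)$ and let $f$ be computable. No estimator running in time $f(s)\,U^{O(s^{1-\xi})}$ succeeds for all $s$, all resilient networks, and all $\vartheta\in\Theta_s$ with $p_i,q_i\le\eta$. In particular, no polynomial-time estimator tolerates $s(n)$ attacked nodes on all resilient networks if $s(\cdot)$ is computable, nondecreasing and unbounded.
\end{enumerate}
In the hard instances, the center of $\Omega$ has error at most $1/2$ without using any data.
\end{theorem}

The proof uses two published results.

\noindent{\bf Fact 1} \cite{VV}. Suppose a randomized polynomial-time algorithm finds, with probability bounded away from zero, the satisfying assignment of every 3-CNF formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.

\noindent{\bf Fact 2} \cite{GLRSW,BKM}. Consider systems of $K$ constraints, each on two variables with values in $[N]$. There is $\epsilon_0>0$ for which the following holds under rETH. For no $\xi\in(0,1)$ and computable $f$ can a randomized algorithm, in time $f(K)N^{O(K^{1-\xi})}$, distinguish satisfiable systems from those in which every assignment violates more than $\epsilon_0K$ constraints. (The cited results are reductions from 3-SAT, so they apply to randomized algorithms under rETH.)

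We first prove two lemmas. Their constants depend only on $G,B,\delta_0,\eta$. For points $Z=(\lambda,x,r)$, put $Z_0=(1,0,0)$, $Z_1=(1,1,0)$, and
\[
\omega(Z)=\min_{a=0,1}\|Z-Z_a\|_\infty,\qquad \dist(Z,Z')=\min\{\|Z-Z'\|_\infty,\ \omega(Z)+\omega(Z')\}.
\]
This is the distance obtained by gluing $Z_0$ to $Z_1$.

\begin{lemma}[Eight-sensor gadget]\label{le:gadget}
There are a rational $\rho\in(0,1)$ and eight nodes with the following properties on $\mathcal D=[1,1+\rho]\times[0,1]\times[-1,1]$. Each node has three noiseless outputs. They lie in $[-B,B]$ and are linear forms in $(\lambda,\lambda x,\lambda r)$ with polynomial-time computable coefficients. Let $\mathbf m(Z,v)\in\mathbb R^{24}$ be the resulting means under flips $v\in\cP^8$.
\begin{enumerate}
\item[(i)] $\dist(Z,Z')\le c\,\|\mathbf m(Z,v)-\mathbf m(Z',v')\|_\infty$ for all $Z,Z'\in\mathcal D$ and $v,v'\in\cP^8$.
\item[(ii)] $\mathbf m(Z_1,v^*)=\mathbf m(Z_0,0)$ for some $v^*\in\cP^8$ with all entries at most $\eta$.
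\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} The $C^1$ function $H(y)=yG''(y)/(2G'(y))$ vanishes at $0$ but not identically. Hence there is a rational $y_0\in(-B,B)$ with $H(y_0)H'(y_0)\ne0$. Put $H_0=H(y_0)$. Choose $\rho$ so that $|\lambda y_0|<B$ and $H'(\lambda y_0)\ne0$ for $\lambda\in[1,1+\rho]$. Then $\mu(\lambda)=H_0-H(\lambda y_0)$ satisfies $\mu(1)=0$ and $|\lambda-\lambda'|\le c|\mu(\lambda)-\mu(\lambda')|$.

Fix an integer $j_0$ with $1/j_0<\min\{\eta,1-\delta_0\}$. For a small rational $\epsilon>0$, define $\chi_\epsilon(a)$ by
\begin{equation}\label{eq:chi}
2G\big(y_0(1+\epsilon^2\chi_\epsilon(a))\big)=G\big(y_0(1+\epsilon a)\big)+G\big(y_0(1-\epsilon a)\big).
\end{equation}
It can be computed by bisection, and Taylor's formula gives $\chi_\epsilon(a)\to H_0a^2$ as $\epsilon\to0$. The nodes are indexed by $j\in\{j_0,\dots,j_0+3\}$ and $e\in\{0,1\}$. With $y=\lambda y_0$, node $(j,e)$ has the outputs
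\[
y^\pm=y(1\pm\epsilon a),\qquad y^\circ=y(1+\epsilon^2\ell),
\]
where $a=j+x$ and $\ell=(1-x)\chi_\epsilon(j)+x\chi_\epsilon(j+1)+er$. These are linear forms of the stated kind. For small $\epsilon$ they lie in $[-B,B]$. The coefficient of $\lambda$ is $y_0+O(\epsilon)$, and the other two are $O(\epsilon)$.

Flips act on the three values of $G$ by a common affine map. They therefore preserve
\[
T^\epsilon_{j,e}(Z)=\frac{2G(y^\circ)-G(y^+)-G(y^-)}{\epsilon\,(G(y^+)-G(y^-))}.
\]
Taylor's formula with integral remainder gives
\[
T^\epsilon_{j,e}=\frac{2\ell\int_0^1G'(y+\tau\epsilon^2y\ell)\,d\tau-ya^2\int_{-1}^1(1-|\tau|)G''(y+\tau\epsilon ya)\,d\tau}{a\int_{-1}^1G'(y+\tau\epsilon ya)\,d\tau}.
\]
Since $G$ is $C^3$, this converges in $C^1(\mathcal D)$ as $\epsilon\to0$. With $b=x(1-x)$, we have $\ell\to H_0(a^2+b)+er$, so the limit is
\[
T^0_{j,e}=\frac{Q_e}{j+x}+\mu\cdot(j+x),\qquad Q_e=H_0b+er .
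\]

\emph{Stability of the limit.} Let $\Delta=\|T^0(Z)-T^0(Z')\|_\infty$, and let primes refer to $Z'$. For fixed $e$, the quantity $(j+x)(j+x')(T^0_{j,e}(Z)-T^0_{j,e}(Z'))$ equals
\[
\big[(\mu-\mu')j+\mu x-\mu'x'\big](j+x)(j+x')+(Q_e-Q_e')j+Q_ex'-Q_e'x .
\]
This polynomial in $j$ has degree at most three and is $O(\Delta)$ at four fixed points. Hence its coefficients are $O(\Delta)$. Reading them from the highest degree down, we find that
\[
\mu-\mu',\qquad \mu x-\mu'x',\qquad Q_e-Q_e',\qquad Q_ex'-Q_e'x
\]
are $O(\Delta)$. So are $\mu(x-x')$ and $Q_e(x-x')$, and their primed versions. Use both values of $e$, and note that $\omega(Z)\le c(|\mu|+b+|r|)$. We obtain
\[
|\lambda-\lambda'|+|r-r'|+|b-b'|+\big(\omega(Z)+\omega(Z')\big)|x-x'|\le c\Delta .
\]
If $|x-x'|\ge1/4$, then $\omega(Z)+\omega(Z')\le c\Delta$. If $\omega(Z)+\omega(Z')\ge1/8$, then $|x-x'|\le c\Delta$. In the remaining case, $x$ and $x'$ are within $1/8$ of the same endpoint of $[0,1]$, so $\frac34|x-x'|\le|b-b'|\le c\Delta$. In every case $\dist(Z,Z')\le c\Delta$.

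\emph{Proof of (i).} By \eqref{eq:chi}, $T^\epsilon-T^0$ vanishes at both $Z_0$ and $Z_1$. Its Lipschitz constant on $\mathcal D$ tends to zero. It is therefore $o(1)$-Lipschitz for $\dist$ as well. For every sufficiently small $\epsilon$, we conclude that
\[
\dist(Z,Z')\le c\|T^\epsilon(Z)-T^\epsilon(Z')\|_\infty .
\]
The three means of a node satisfy $2m^\circ-m^+-m^-=\epsilon T^\epsilon_{j,e}\,(m^+-m^-)$. For fixed $\epsilon$, the function $T^\epsilon$ is bounded, and $|m^+-m^-|\ge\delta_0|G(y^+)-G(y^-)|$ is bounded below. Subtracting the identities for $(Z,v)$ and $(Z',v')$ gives (i).

\emph{Proof of (ii).} At both $Z_0$ and $Z_1$, the value $G(y^\circ)$ is the midpoint of $G(y^+)$ and $G(y^-)$. So a single affine map $g\mapsto q+(1-p-q)g$ sends the three values at $Z_1$ to those at $Z_0$. As $\epsilon\to0$,
\[
1-p-q\to\frac j{j+1},\qquad q\to\frac{G(y_0)}{j+1},\qquad p\to\frac{1-G(y_0)}{j+1}.
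\]
Since $0<G(y_0)<1$, we have $(p,q)\in\cP\cap(0,\eta)^2$ for small $\epsilon$. Fix such an $\epsilon$.
\end{proof}

We assemble gadgets as follows. A \emph{table system} has variables $x\in[0,1]^{d-1}$, partitioned into nonempty \emph{tables} of at most $W$ entries. Each table has a list of \emph{residuals}. A residual is an affine function of the whole vector $x$ with integer coefficients whose absolute values, including the constant term, sum to at most $W$. Each list contains the sum of the table's entries minus one. A \emph{solution} is a zero-one vector at which all residuals vanish.

The network of a table system has
\[
\Omega=[1,1+\rho]\times[0,1]^{d-1},\qquad \theta=\lambda\col\{1,x\}.
\]
For each entry $l$ and each residual $r$ listed by its table, it contains one gadget applied to $(\lambda,x_l,r(x)/W)$. The outputs are linear in $\theta$, and each node cycles through its three regressors.

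Suppose $x^*$ is a solution and $\theta=\col\{1,x^*\}$. Every gadget is then at $Z_0$ or $Z_1$. Attack those at $Z_1$ with $v^*$. By Lemma~\ref{le:gadget}(ii),
\begin{equation}\label{eq:sim}
\text{every gadget produces bits with the means }\mathbf m(Z_0,0).
\end{equation}
The number of attacked nodes is eight times the total length of the lists. The data can thus be simulated without knowing $x^*$, with polynomial overhead and arbitrarily small total variation error. Rounding the output of a successful estimator gives $x^*$. It remains to make the network resilient.

\begin{lemma}[Split tables]\label{le:split}
For $\theta,\theta'\in\Omega$, let $\Delta$ be the largest value of $\dist(Z,Z')$ over the gadgets, and suppose $\Delta\le1/(6W^2)$. Then each table is of one of two kinds.
\begin{itemize}
\item It is \emph{common}: $x$ and $x'$ differ by at most $\Delta$ in each entry.
\item It is \emph{split}: on this table, $x$ and $x'$ are entrywise within $2W\Delta$ of two different standard unit vectors, and its residuals have modulus at most $W\Delta$ at both points.
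\end{itemize}
Let $y$ equal the difference of these unit vectors on split tables and zero on common tables. Then the linear part of every residual vanishes at $y$.

If no table is split whenever $\Delta\le\Delta_0$, where $\Delta_0\le1/(6W^2)$, then the network is $\gamma$-resilient with $1/\gamma\le c/\Delta_0$.
\end{lemma}

\begin{proof}
The definition of $\dist$ gives $|\lambda-\lambda'|\le\Delta$, and $|r(x)-r(x')|\le W\Delta$ for every residual.

Suppose $|x_l-x_l'|>\Delta$. Every gadget of entry $l$ then has $\omega(Z)+\omega(Z')\le\Delta$. So the residuals of its table are at most $W\Delta$ at both points, and $x_l,x_l'$ are within $\Delta$ of opposite endpoints. Say $x_l\ge1-\Delta$ and $x_l'\le\Delta$. The other entries of $x$ in this table sum to at most $2W\Delta$. If no entry of $x'$ in the table were at least $1-\Delta$, each would exceed the corresponding entry of $x$ by at most $\Delta$. Since $x_l'\le\Delta$, their sum would be at most $3W\Delta<1-W\Delta$, which is impossible. So an entry of $x'$ other than $l$ is at least $1-\Delta$, and the table is split.

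Now $\|x-x'-y\|_\infty\le4W\Delta$. The linear part of a residual at $y$ is an integer of modulus at most $W\Delta+4W^2\Delta<1$, so it is zero.

Under the last hypothesis, $\|x-x'\|_\infty\le\Delta/\Delta_0$ whether or not $\Delta\le\Delta_0$. Hence $\|\theta-\theta'\|_\infty\le3\Delta/\Delta_0$, and Lemma~\ref{le:gadget}(i) gives \eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}(a)]
Put $\tau=\gamma/12$. By Hoeffding's inequality, $O(\tau^{-2}\log2n)$ periods give all $3n$ means to accuracy $\tau$ with probability at least $2/3$. Enumerate the flip vectors that have at most $s$ attacked nodes and lie on a rational $\tau$-net of $\cP$ containing $(0,0)$. For each, seek $\theta'\in\Omega$ whose means are within $2\tau$ of the empirical ones.

Since $u_v$ is monotone, this is a linear feasibility problem. The true $\theta$ is feasible for the rounded true flips. Compute the coefficients to finite precision and relax the inequalities, so that $\theta$ stays feasible and the tolerance becomes at most $3\tau$. The means of any point found are then within $4\tau$ of the true ones. By \eqref{eq:res}, $\|\theta'-\theta\|_\infty\le1/3$. A smaller $\tau$ gives any other fixed accuracy.
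\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}(b)]
Take a 3-CNF formula with at least two clauses and exactly one satisfying assignment. A \emph{label} of a clause is an assignment to its variables that satisfies it. For each pair of distinct clauses, create a table whose entries are the compatible pairs of labels.

The residuals state that each table sums to one, and that two tables containing the same clause give equal total weight to each label of that clause. Every table lists all residuals. We can take $W=50$. The satisfying assignment gives a solution.

Let $\Delta$ be below a small absolute constant, and suppose some table is split. All residuals are then $O(\Delta)$ at $x$ and at $x'$. The two entries selected in the split table have different labels at some clause $g$. By Lemma~\ref{le:split}, $y$ gives the same nonzero weights to the labels of $g$ in every table containing $g$. All these tables are therefore split.

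It follows that every clause $g'$ has a label $a_{g'}$ of weight $1-O(\Delta)$ under $x$ in one of these tables, and hence in every table containing $g'$. The table of $\{g',g''\}$ has total weight $1+O(\Delta)$, so it must contain the entry $(a_{g'},a_{g''})$. The labels are thus pairwise compatible and define a satisfying assignment. The same holds for $x'$, with a different label at $g$. This contradicts uniqueness.

By Lemma~\ref{le:split}, the network is $\gamma_0$-resilient for a constant $\gamma_0$. Its size is polynomial in that of the formula. By \eqref{eq:sim}, a polynomial-time estimator would find the satisfying assignment, and Fact 1 applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}(c)]
To attack few nodes, each table may list only a few residuals. We use a Reed--Solomon code to spread a split to almost all tables, and random deletion to exclude such splits.

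Take a system as in Fact 2, with $k\le2K$ variables, each occurring in some constraint. Put
\[
R=\max\{8,\lceil K^\xi\rceil\},\qquad K'=KR,\qquad u=\lceil2K/R\rceil .
\]
Below, $f_K$ denotes computable positive functions of $K$ that may change from line to line.

\emph{Step 1: the tables.} Number the tables $T=1,\dots,K'$, and assign $R$ of them to each constraint. For $z\in\mathbb R^k$, let $\code_T(z)=\sum_{g=1}^kz_gT^{g-1}$. Fix a set $\mathcal W$ of \emph{waived} constraints.

Let table $T$ belong to a constraint on $(g,g')$. Its possible entries are the triples
\[
(a,b,h)\in[N]\times[N]\times[k(K')^kN]
\]
such that $(a,b)$ satisfies the constraint or the constraint is waived. Call $z\in[N]^k$ \emph{valid} if it satisfies all constraints outside $\mathcal W$. A valid $z$ selects the entry $(z_g,z_{g'},\code_T(z))$ in each table. Keep every possible entry independently with probability $\pi$.

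Let $\mathsf a_T(x),\mathsf b_T(x),\mathsf h_T(x)$ be the $x$-weighted sums of the three components over the kept entries of $T$. For each variable $g$, fix a table involving it, and let $z_g(x)$ be the weighted sum of its label there. Table $T$ lists four residuals: its sum minus one, and
\[
\mathsf a_T(x)-z_g(x),\qquad \mathsf b_T(x)-z_{g'}(x),\qquad \mathsf h_T(x)-\code_T(z(x)).
\]
The table sizes and the absolute coefficient sums of all these forms are at most a deterministic $W=f_KN^4$. A valid $z$ whose entries all survive gives a solution, with $s=32K'$ attacked nodes.

\emph{Step 2: a criterion for resilience.} Choose $\tau=1/f_K\le1/4$ with the following property. If a polynomial of degree less than $k$ has modulus at most $\tau$ at $k$ points of $[K']$, then its coefficients and its values on $[K']$ have modulus less than $1/2$. Lagrange interpolation provides such a $\tau$.

A \emph{partial solution} is a choice of one possible entry in each of more than $K'-k$ tables such that, for some real $z\in[0,W]^k$, every chosen entry is componentwise within $\tau$ of $(z_g,z_{g'},\code_T(z))$. It is \emph{foreign} to a valid $z^*$ if it shares fewer than $k$ entries with $z^*$. If it is not foreign, apply the choice of $\tau$ to the polynomial with coefficients $z-z^*$. Since entries are integers, all its entries are then those of $z^*$.

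We claim that the network is resilient, with $1/\gamma\le f_KN^8$, if $z^*$ survives and no partial solution foreign to it survives. Let $\Delta\le\tau/(6W^2)$ and suppose a table is split. Lemma~\ref{le:split} gives, for every $T$,
\[
\big(\mathsf a_T(y),\mathsf b_T(y),\mathsf h_T(y)\big)=\big(z_g(y),z_{g'}(y),\code_T(z(y))\big).
\]
The left side is nonzero on a split table, so $z(y)\ne0$. It is zero on a common table, so every common $T$ is a root of a nonzero polynomial of degree less than $k$. Thus more than $K'-k$ tables are split.

The entries selected by $x$ on the split tables form a surviving partial solution, with $z=z(x)$, because $2W^2\Delta+W\Delta\le\tau$. So do those selected by $x'$. These two partial solutions use the same tables and share no entry. Hence one of them is foreign to $z^*$, a contradiction. Lemma~\ref{le:split} now proves the claim.

\emph{Step 3: choosing the waived set.} Suppose the system is satisfiable. Let $n_j$ count the assignments that violate at most $ju$ constraints, so that $1\le n_j\le N^{2K}$. The ratios $n_{j+1}/n_j$ for $0\le j\le\epsilon_0K/u$ have product at most $N^{2K}$. Hence, for one such $j$,
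\[
n_{j+1}\le N^{2u/\epsilon_0}n_j .
\]
There is a set $\mathcal W$ of at most $ju\le\epsilon_0K$ constraints for which the number $\nu$ of valid assignments is at least $2^{-K}n_j$. Fix this set.

A partial solution omits all $R$ tables of at most $u$ constraints. It therefore gives consistent labels to all but at most $2u$ variables. Assigning $1$ to the others yields an assignment counted by $n_{j+1}$.

A partial solution is determined by its set of tables and by its vector $z$, rounded to a grid of mesh $1/f_K$. Given the assignment, a labeled coordinate of $z$ has at most $f_K$ rounded values. An unlabeled one has at most $f_KW$. The number of partial solutions is thus at most
\[
f_K\,n_{j+1}W^{2u}\le\nu Y,\qquad Y=f_KN^{O(u)} .
\]

\emph{Step 4: isolation.} Let $\pi$ be the largest power of $1/2$ with $\pi^{K'-4K}\le1/(2\nu Y)$. A partial solution foreign to $z^*$ has at least $K'-2k\ge K'-4K$ entries that $z^*$ does not use. Conditionally on the survival of $z^*$, a union bound shows that no foreign partial solution survives with probability at least $1/2$.

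Any other valid assignment is foreign to $z^*$. So the events in the claim of Step 2 are disjoint for different $z^*$, and one of them occurs with probability at least $\nu\pi^{K'}/2$. By maximality, $\pi^{K'-4K}\ge2^{-K'}/(2\nu Y)$. Also $K'/(K'-4K)\le1+8/R\le2$ and $\nu\le N^{2K}$. Therefore
\[
\nu\pi^{K'}\ge\nu^{-8/R}\,(2^{K'+1}Y)^{-2}\ge\frac1{f_KN^{O(u)}} .
\]

\emph{Step 5: the algorithm.} Try every $\mathcal W$ with at most $\epsilon_0K$ elements and every power $\pi$ of $1/2$ in $[1/(4N^{2K}Y),1]$. Repeat each choice $f_KN^{O(u)}$ times, discarding trials with an empty table. In each trial, run the assumed estimator for its allotted time on data simulated by \eqref{eq:sim}, and round its output. Accept if this yields an assignment that violates at most $\epsilon_0K$ constraints.

A negative instance is never accepted. By Steps 2--4, a satisfiable one is accepted with probability at least $2/3$. We have $U\le f_KN^{O(1)}$, $s=O(K^{1+\xi})$ and $u=O(K^{1-\xi})$. The total time is $f_KN^{O(K^{1-\xi^2})}$, which contradicts Fact 2. The argument needs only that the estimator's success probability be bounded away from zero.

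Finally, suppose a polynomial-time estimator tolerates $s(n)$ attacked nodes. Given $s$, add simulated unattacked nodes with zero regressors until $s(n)\ge s$. This preserves resilience and gives running time $f(s)U^{O(1)}$ for a computable $f$, which has just been excluded.
\end{proof}

\begin{remark}
If the flips are known, the method of part (a) is a single linear program. In the hard networks, each node excites at most three directions, so at least $d/3$ nodes are needed for excitation. This is why Decoder II gives no polynomial bound there. The hardness comes from unknown tampering and cooperative excitation together.
\end{remark}

\section{Example}

We examine analytically a variant of the six-node network of \cite{GZ}. Let $n=d=6$, $C=1$ and $\Omega=[-4,4]^6$, and let the noise be $\mathcal N(0,\sigma^2)$. Take $\varphi_{k,i}=x_ke_i$, where $e_i$ is the $i$th unit vector and $x_k=2-(k+1)^{-a}$ with $a>0$. With known flips, the network is persistently exciting for every $a$.

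For $\theta_i\ne\theta_i'$, let $g(x)=u_{v_i}(x\theta_i)-u_{v_i'}(x\theta_i')$. At a zero of $g'$, its two terms are equal and nonzero. The logarithm of their ratio is
\begin{equation}\label{eq:ratio}
\text{const}+\frac{(\theta_i-\theta_i')\big(2x-(\theta_i+\theta_i')x^2\big)}{2\sigma^2}.
\end{equation}
This is a nonconstant polynomial of degree at most two, so $g'$ has no triple zero. By compactness, the cubic Taylor polynomial of $g$ at $2$ has norm bounded below whenever $|\theta_i-\theta_i'|\ge r$.\emph{If $a<1/6$,} summing $g(x_k)^2$ over $t/2\le k<t$ shows that the infimum in \eqref{eq:exc} is at least $c_rt^{1-6a}$ for large $t$. Algorithm 1 with Decoder I then converges even if all six nodes are attacked.

\emph{If $a>1/6$,} take $\theta_1=1/4+b$ and $\theta_1'=1/4-b$ with $b$ small, and take $v_1$ in the interior of $\cP$. Choose $v_1'$ near $v_1$ so that $g(2)=g'(2)=0$. The derivative of \eqref{eq:ratio} vanishes at $2$, so $g''(2)=0$ and $\sum_kg(x_k)^2<\infty$. Let the other coordinates agree and the other nodes be unattacked. Then \eqref{eq:nec} fails with one attacked node, and no estimator is consistent on $\Theta_1$.

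\section{Conclusion}

For analytic noise and unknown constant informative flips, a distributed recursion predicts tampered bits with regret $O(\log^2t)$ and identifies the parameter under cooperative non-persistent excitation. The main price of not knowing the flips is computational. Even on networks that are statistically resilient to attacks on all nodes, polynomial time tolerates only a bounded number of attacked nodes in the worst case, under rETH. Exhaustive search over the attacked set has a nearly optimal exponent.

The lower bounds concern specially constructed regressors, and the complexity for random regressors is not settled here. It also remains to remove the second logarithm from the recursion and to treat time-varying flips in this passive setting.

\end{document}
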